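# Rankings Suffice for Learning in Sequential Blocked Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online sequential blocked matching (SBM) model of Bishop, Chan, Mandal and Tran-Thanh, a planner repeatedly assigns reusable services to agents who are still learning their preferences. The planner never sees a reward: each agent reports only the order of her empirical means. Existing matching policies for such agents explore and then commit. They either need to know the smallest gap between two means, or have regret of order $T^{2/3}$ over $T$ time steps.

We give an efficient reduction that turns any periodic ordinal matching policy into an online policy with regret $T^{1/2+\varepsilon}$ times a polynomial in the market size and the period, for every fixed $\varepsilon>0$. It needs no gap assumption and allows arbitrary bounded rewards. The exponent $1/2$ is optimal even for a planner who sees all rewards. The reduction carries over welfare guarantees, two-sided stability and, for serial policies, the incentive ratio. Its main ingredient is a way of recovering cardinal information from the times at which an agent changes her mind, even when competition and blocking force her to try services very unevenly.

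## 1 Introduction

Most matching mechanisms ask for rankings. When participants learn from experience, the simplest ranking to report is the one given by their average rewards so far. Bishop, Chan, Mandal and Tran-Thanh [BCMT21] study such *mean-based* agents in a market where each assigned service is blocked for some time. Their policy explores uniformly, for a duration set by the smallest gap $\Delta_{\min}$ between two means, and then commits. They observe that better exploration schemes typically rely on the rewards, which the planner cannot see. Liu, Mania and Jordan [LMJ20] meet the same difficulty in two-sided markets, and avoid it by having agents rank services by upper confidence bounds.

We ask whether a planner can learn at the usual $\sqrt T$ rate from mean-based agents. There are three obstacles. First, a ranking does not show whether two services are nearly tied. Second, the planner cannot sample services evenly, since other agents and blocking delays determine what is available. Third, an agent may try to manipulate the way in which others explore.

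**Table 1.** Dependence of worst-case regret on $T$ when gaps are unknown. Each row refers to the benchmark of the work cited.

| | Setting | Planner observes | Regret |
|---|---|---|---|
| Any policy (*lower bound*) [ACFS02] | one agent | rewards | $\Omega(\sqrt T)$ |
| Confidence bounds [JWW+21] | matching | rewards | $\tilde O(\sqrt T)$ |
| R-LPE [MBS+24] | one agent, Gaussian rewards | rankings | $\tilde O(\sqrt T)$ |
| Explore-then-commit, as in [BCMT21] | matching with blocking | rankings | $\tilde O(T^{2/3})$ |
| `FILTER` (*this paper*) | matching with blocking | rankings | $T^{1/2+o(1)}$ |

### 1.1 Main Contributions

**A Reduction from Online to Offline SBM.** We place a *filter* between each agent and an arbitrary periodic offline policy. The filter sees only that agent's reports and assignments, and submits a ranking on her behalf. Whenever she receives a service, we charge her the amount by which the best service ranked below it is actually better. We call the total charge her *inversion regret*, and bound its expectation by a polynomial times $T^{1/2+\varepsilon}$, whatever the other agents report (Theorem 2).

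**Welfare, Incentives and Stability.** Low inversion regret means that the offline policy is run on rankings induced by optimistic rewards, and that these rewards are accurate on the services actually assigned. This is the property that confidence bounds normally supply. We deduce bounds of the same order for dynamic regret, incentive compatible regret and two-sided instability (Theorem 3).

**Uneven Sampling.** Availability matters more with rankings than with rewards. If a service is withheld at the start, every planner has regret $\Omega(T^{2/3})$ (Theorem 1). Our analysis shows that a short warm-up, together with careful timing of the filters' revisions, prevents this loss.

### 1.2 Related Work

**Bandits with Ranking Feedback.** The closest work is by Maran et al. [MBS+24], who study one learner who observes the order of the empirical means and may pull any arm at any time. They rule out logarithmic instance-dependent regret and obtain $\tilde O(\sqrt T)$ regret for Gaussian rewards. The idea that fluctuations of the ranking carry enough information for a square-root rate is theirs. Their elimination algorithm controls how often each arm is sampled, which our filters cannot do. Liu et al. [LCF+26] study ranking feedback in adversarial online learning and games.

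**Learning in Matching Markets.** With $\Delta_{\min}$ known, explore-then-commit gives regret proportional to $\log T/\Delta_{\min}^2$ [LMJ20, BCMT21]. This is better than our bound when the gap is known and large. Jagadeesan et al. [JWW+21] measure regret by cumulative instability and obtain square-root rates when rewards are observed. Our stability guarantee follows their viewpoint.

**Blocking and Sleeping Bandits.** With observed rewards, optimism copes with blocked or unavailable arms [BSSS19, KNS10]. We borrow that principle, and also the use of geometrically growing batches [PRCS16].

## 2 Preliminaries

There are $n$ agents, $s$ services and a known horizon $T\ge2$. In each time step the planner chooses a matching. If service $a$ is assigned to agent $i$, it is blocked for the next $D_{ia}-1$ steps. The delays are known and at most $\tilde D$. A matching sequence is *feasible* if it never assigns a blocked service.

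The successive rewards of agent $i$ from service $a$ are i.i.d. in $[0,1]$ with unknown mean $\mu_{ia}$, independently across pairs. We do not require the means to sum to one. An agent is *mean-based* if she always reports the services in decreasing order of empirical mean, with untried services last and ties broken by a fixed rule.

A vector $u_i$ *induces* an ordering $\succ_i$ if $a\succ_i b$ implies $u_{ia}\ge u_{ib}$. Let $x_{ia}(M)$ be the number of times a matching sequence $M$ assigns $a$ to $i$. Utility and social welfare are
$$W_i(M,u_i)=\sum_a x_{ia}(M)u_{ia},\qquad \mathrm{SW}(M,u)=\sum_iW_i(M,u_i).$$

**Definition 1.** Fix $H\ge\tilde D$. A *frame* is a feasible matching sequence of length $H$ after which no service remains blocked. An *offline policy* $\pi$ maps each preference profile to a frame.

Frames can be concatenated freely. Without blocking we may take $H=1$, so that every deterministic ordinal matching mechanism is an offline policy. A randomised policy may draw its seed once, in which case our results transfer any guarantee that holds for each seed. Alternatively, a lottery whose probabilities are multiples of $1/g$ can be written as one frame of length $gH$.

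**Definition 2.** Suppose that the planner plays the frames $\pi(\succ^1),\dots,\pi(\succ^F)$ during the horizon. Let
$$\bar\mu^f_{ia}=\max\{\mu_{ib}: b=a\text{ or }a\succ_i^f b\}.$$
The *inversion regret* of agent $i$ is
$$\mathrm{Inv}_i=(T-FH)+\sum_{f=1}^F\sum_a x_{ia}(\pi(\succ^f))\,(\bar\mu^f_{ia}-\mu_{ia}).$$

The first term charges one for each step outside the frames. Note that $\mu\le\bar\mu^f\le1$ and that $\bar\mu_i^f$ induces $\succ_i^f$.

We also use two measures from [BCMT21]. The *dynamic $\alpha$-regret* is $\alpha$ times the welfare of the best feasible sequence of length $T$, minus the expected total reward when all agents are mean-based. The *$\alpha$-IC regret* of an agent is $\alpha$ times her expected reward under her best report policy, minus her expected reward when she is mean-based. In both terms the other agents are mean-based.

## 3 Learning from Mean-Based Reports

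We begin with lower bounds, then explain the difficulty caused by uneven sampling, and finally present our algorithm. All proofs are in the appendix.

### 3.1 Lower Bounds on Regret

Consider one agent, no blocking, and the policy that assigns her top choice. Inversion regret is then ordinary bandit regret, which is $\Omega(\sqrt T)$ even with observed rewards [ACFS02]. With observed rewards, a rate of $\tilde O(\sqrt T)$ remains achievable under any pattern of availability [KNS10]. This fails for rankings.

**Theorem 1.** Consider one mean-based agent and two services without delays, one of which is unavailable for the first $\lceil T^{2/3}\rceil$ steps. Every planner has worst-case expected regret $\Omega(T^{2/3})$ against the best available service.

### 3.2 Comparing Unevenly Sampled Services

This subsection is informal and ignores logarithmic factors. Suppose that two services are sampled equally often, and that their reported order last changed after $\rho$ samples. Their gap is then at most about $\rho^{-1/2}$. If the order persists until $c$ samples, the gap multiplied by the probability that this happens with the wrong order is at most about $\sqrt\rho/c$. Exploring until $c$ samples therefore costs $c/\sqrt\rho$, and trusting the order afterwards costs $T\sqrt\rho/c$. Both costs equal $\sqrt T$ at $c=\sqrt{T\rho}$.

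Now suppose that the order last changed at sample counts $c_a\gg c_b$. If $b$ is noisy, the gap may be as large as $c_b^{-1/2}$. If $b$ is almost deterministic, the relevant scale is $c_a^{-1/2}$. The variances are unknown, and using the wrong scale loses a power of $T$ in the calculation above.

We resolve this by looking back at the periods in which the imbalance arose. During them, $a$ was sampled and $b$ was not. The length of time for which the order kept changing indicates how much of the noise came from $a$. These measurements combine into a single number that plays the role of $\rho$.

### 3.3 A Filtering Algorithm for Online SBM

The algorithm `FILTER` takes an offline policy $\pi$ and an integer $J\ge1$. Let
$$R=\lceil T^{1/(2J)}\rceil,\qquad L=R^J\ge\sqrt T .$$
It starts with a *warm-up* of $L$ sweeps. A sweep assigns every service to every agent once, one pair every $H$ steps. Afterwards each agent's filter holds an ordering $\succ_i$, and the planner repeatedly plays the frame $\pi(\succ)$ for the current orderings, as long as a whole frame fits.

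We describe the filter of agent $i$. Sweeps and frames are both called *periods*, and the filter reads her report after each period.

**Runs and levels.** The warm-up is the first *run*. Each later run is a maximal sequence of consecutive frames with the same vector $(x_{ia})_a$. We call $x_{ia}$ the *rate* of $a$, and say that the run *uses* $a$ if this rate is positive. All rates in the warm-up are one. The *age* of a run is the number of its periods completed so far. The *level* of $a$ is the largest $j$ such that some run using $a$ has reached age $R^j$. After the warm-up, all levels lie between $J$ and $2J$.

**Revisions.** The filter computes an ordering at the end of the warm-up. For each service $a$ and each $j>J$, it also recomputes the ordering the first time that a run using $a$ reaches age $2R^j$. We call these later computations *revisions*. The ordering is computed as follows.

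**Stages and flips.** Fix two services. Suppose that a run reaches age $R^j$, with $j\ge1$, and that this raises the level of one or both of them, necessarily from $j-1$ to $j$. The part of the run between ages $R^{j-1}$ and $R^j$ is a *stage* of index $j$, and the services whose levels increase are *rising*. Number the completed stages chronologically. There are at most $3J$, they share no period, and the first $J$ lie in the warm-up.

The stage has a *flip* at age $t$, where $R^{j-1}\le t<R^j$, if the reports at ages $t$ and $t+1$ order the pair differently. For stage $k$, let $\lambda_k$ be the largest $\lambda\in\{1,2,4,\dots\}$ such that there is a flip at some age $t\ge\lambda R^{j-1}$. Set $\lambda_k=1$ if there is no flip.

**Resolution.** Let $\kappa$ be the last stage containing a flip, or $0$ if there is none. Let the two levels after stage $\kappa$ be $q+d$ and $q$, with $d\ge0$. Both are zero if $\kappa=0$. Call the service of level $q+d$ the *front* service. For $h=1,\dots,d$, let $k_h$ be the first stage after which the level of the front service exceeds the other level by $h$. The *resolution* of the pair is
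$$\rho=R^{q}\prod_{h=1}^d\lambda_{k_h}.$$

**Orientation.** Let $a$ be the member of the pair with the smaller current level $\ell$, breaking ties by index, and let $b$ be the other. Draw the arc $a\to b$ if the current report ranks $a$ above $b$, or if $R^\ell\le L\sqrt\rho$. Otherwise draw $b\to a$.

**Ordering.** These arcs form a tournament on the services. Take its source strongly connected component, choose a service of minimum level in that component, and rank it first. Delete this service and repeat.

**Theorem 2.** For every offline policy, every mean-based agent $i$, and any reports by the other agents, `FILTER` satisfies
$$\mathbb E[\mathrm{Inv}_i]\le B:=(2nsHJ\log_2T)^{O(J^2)}\;T^{\frac12+\frac{3}{4J}},$$
where the implied constant is absolute. It calls $\pi$ at most $nsJ+1$ times, and otherwise takes time polynomial in $n,s,H,J,\log T$ per step.

**Remark.** Taking $J=\lceil1/\varepsilon\rceil$ for $0<\varepsilon\le1$ gives $B\le C_\varepsilon(nsH)^{O(1/\varepsilon^2)}T^{1/2+\varepsilon}$. For a fixed market and period, $J=\lceil(\log T)^{1/3}\rceil$ gives $B=T^{1/2+o(1)}$.

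## 4 Consequences for Online SBM

We consider three properties of an offline policy.

* Let $\mathcal U\subseteq[0,1]^{n\times s}$ be closed under increasing entries. For example, $\mathcal U$ may consist of all matrices with row sums at least one, which includes the unit-sum profiles. The policy is *$\alpha$-efficient on $\mathcal U$* if $\mathrm{SW}(\pi(\succ),u)\ge\alpha\,\mathrm{SW}(M,u)$ for every frame $M$, whenever $u\in\mathcal U$ induces $\succ$.
* It has *incentive ratio at least $\alpha$* if $W_i(\pi(\succ),u_i)\ge\alpha W_i(\pi(\succ_i',\succ_{-i}),u_i)$ for all $i$, $\succ$ and $\succ_i'$, whenever $u_i\ge0$ induces $\succ_i$.
* It is *serial* if, for some numbering of the agents, the assignments of agent $i$ depend only on $\succ_1,\dots,\succ_i$.

The policy `RRSD` of [BCMT21], run within a frame, is serial for each draw of its permutation. Further examples come from a fixed *calendar*, which offers service $a$ every $\max_iD_{ia}$ steps and omits offers that could overrun the frame. Running serial dictatorship on each step's offers gives a serial policy with incentive ratio one. If services have priority orders over agents, one can instead run deferred acceptance [GS62].

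**Theorem 3.** Let $0<\alpha\le1$. With mean-based agents, `FILTER` has the following guarantees.

(i) If $\pi$ is $\alpha$-efficient on $\mathcal U$ and $\mu\in\mathcal U$, the expected welfare is at least $\alpha\frac TH\max_M\mathrm{SW}(M,\mu)-nB$, where $M$ ranges over frames. The dynamic $\alpha\big(1-\frac{\tilde D-1}{H}\big)$-regret is at most $nB+2nH$.

(ii) If $\pi$ is serial and has incentive ratio at least $\alpha$, every agent has $\alpha$-IC regret at most $B$.

(iii) Suppose that $\pi$ runs deferred acceptance on a calendar. Let $g_{it}\ge0$ be the largest gain in mean reward available to agent $i$ at step $t$ from an offered service that is unmatched or held by an agent of lower priority. Then $\mathbb E\sum_tg_{it}\le B$.

**Remark.** If the services are also mean-based learners, each can be given its own filter. The proof of Theorem 2 uses nothing about the other participants except the timing rule and the total number of revisions, which at most doubles. The bound then holds on both sides of the market.

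## 5 Conclusions and Future Work

Rankings by empirical mean support the same worst-case regret exponent as observed rewards, for every periodic ordinal policy and in the presence of blocking.

We have determined the exponent but not the exact rate. It remains open whether the factor $T^{o(1)}$ can be made polylogarithmic, and whether the degree of the polynomial can be made independent of $\varepsilon$. It would also be useful to remove the dependence on $H$, which would cover lotteries with very small probabilities, and to preserve incentives for policies that are not serial.

## A Proofs

### A.1 Proof of Theorem 1

Let $\tau=\lceil T^{2/3}\rceil$, and let $b$ be the withheld service. Service $a$ has Bernoulli$(1/2)$ rewards. Service $b$ always pays $1$ in instance I, and always pays $1/2-\tau^{-1/2}$ in instance II. Run both instances with the same rewards for $a$ and the same random choices by the planner.

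Consider the event that the mean of the first $c$ rewards of $a$ is below $1/2-\tau^{-1/2}$ for all $\tau/2\le c\le2\tau$. By Donsker's theorem, its probability is bounded below by a positive constant for large $T$. Suppose that it holds.

If $a$ is assigned fewer than $\tau/2$ times in the first $\tau$ steps, both instances have regret at least $\tau/4$. Otherwise the reports coincide for as long as $a$ has been assigned at most $2\tau$ times, because in both instances $b$ is ranked first once it has been tried. If $a$ is eventually assigned $2\tau$ times, instance I has regret at least $\tau/2$. If not, instance II has regret at least $(T-3\tau)\tau^{-1/2}$. Hence the two expected regrets sum to $\Omega(T^{2/3})$. ∎

### A.2 Auxiliary Results

Let $K=nsJ$ and $Q=10KH\lceil\log_2T\rceil$. All implied constants are absolute. We assume that $R\ge Q^3$ and that the warm-up ends before time $T$. Otherwise $T\le Q^{6J}$ or $T\le nsHL$, and the regret bound follows from $\mathrm{Inv}_i\le T$.

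Fix an agent. The *count* of a service is the number of times she has received it. The first lemma is deterministic, and explains the timing of revisions.

**Lemma 1.** The following hold for all reports.

(a) There are at most $K+1$ runs after the warm-up.

(b) A service of level $j$ has count at least $R^j$. If it has level $j$ at the start of a run, its count then is at most $Q^2R^j$.

(c) All counts at starts of runs belong to a fixed set of size $Q^{O(J)}$.

(d) A service that has level $j$ when the ordering is computed is assigned at most $2(K+1)HR^{j+1}$ times before the next revision, or before the horizon ends if there is none.

*Proof.* Each revision is triggered by an agent, a service and an index $J<j\le2J$, so there are at most $K$ in the whole market. The frame changes only at a revision. This proves (a).

Measure time in frames from the end of the warm-up. A run starts at time zero or at a revision, and every revision occurs $2R^j$ frames after the start of some agent's run. By induction, every revision time is a sum of at most $K$ terms of the form $2R^j$. Thus a completed run after the warm-up has length
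$$\sum_{j=J+1}^{2J}2z_jR^j,\qquad z_j\in\mathbb Z,\quad\sum_j|z_j|\le2K.\tag{1}$$
Let $h$ be the largest index with $z_h\ne0$. The lower terms have total absolute value at most $4KR^{h-1}\le R^h$. Hence $z_h>0$, and the length lies between $R^h$ and $4KR^h$. In particular, a completed run shorter than $R^{j+1}$ has length at most $4KR^j$.

At the start of a run, a service of level $j$ therefore has count at most $L+K\cdot H\cdot4KR^j\le Q^2R^j$. The lower bound in (b) holds by definition. By (1), a count at the start of a run is either zero or has the form $L+\sum_{j=J+1}^{2J}2z_j'R^j$ with integers $|z'_j|\le2K^2H$. This proves (c).

Finally, a run using the service in (d) triggers a revision if it reaches age $2R^{j+1}$. Together with (a), this proves (d). ∎

Next we record a random walk estimate of a classical kind, with constants independent of the distribution.

**Lemma 2.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero, variance $v>0$ and $|\xi_r|\le2$. For $y,\delta\ge0$ and an integer $t\ge1$,
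$$\Pr\big[\xi_1+\dots+\xi_r\ge-y-\delta r\text{ for all }r\le t\big]\le4(y+2)\max\Big\{\frac1{\sqrt{vt}},\frac{4\delta}v\Big\}.$$

*Proof.* Let $1/\beta$ denote the maximum. We may assume that $\beta>4(y+2)\ge8$, so $\delta\le v/(4\beta)\le1$. Set $Z_r=y+2+\delta r+\xi_1+\dots+\xi_r$, and let $\theta$ be its exit time from $[2,\beta/2)$. Up to and including time $\theta$, we have $Z_r\in[0,\beta]$.

Let $f(z)=z(2\beta-z)$. Before $\theta$, the conditional expected increment of $f(Z_r)$ is at most $2\beta\delta-v\le-v/2$. So $f(Z_{r\wedge\theta})+\frac v2(r\wedge\theta)$ is a nonnegative supermartingale, with initial value at most $2\beta(y+2)$. On the event in question, either $\theta>t$, or $\theta\le t$ and $Z_\theta\ge\beta/2$. In both cases its value at time $t$ is at least $\beta^2/2$. Markov's inequality completes the proof. ∎

We also use two standard facts. Let $Y$ be the centred sum of $c$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$. Bernstein's inequality gives
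$$\Pr\big[|Y|>\sigma\sqrt{2cx}+2x/3\big]\le2e^{-x}.\tag{2}$$
The third absolute central moment is at most $\sigma^2$. So if $\sigma>0$, the Berry–Esseen theorem gives, for every interval $I$,
$$\Pr[Y\in I]=O\Big(\frac{|I|+1}{\sigma\sqrt c}\Big).\tag{3}$$

### A.3 Analysis of a Single Pair

Fix a mean-based agent and two services $a,b$, and drop the agent's index. The *cost* of an arc $e\to e'$ is $R^{\mathrm{level}(e)}(\mu_{e'}-\mu_e)^+$. Let $C_{ab}$ be the largest cost of the arc between $a$ and $b$ over all computations of the ordering. This subsection proves the following.

**Lemma 3.** $\mathbb E[C_{ab}]\le Q^{O(J^2)}L\sqrt R$.

Let $\Delta=|\mu_a-\mu_b|$. Since $C_{ab}\le T\Delta$ and $T\le L^2$, we may assume that
$$\Delta>4Q/L.\tag{4}$$
Let $\sigma_a,\sigma_b$ be the standard deviations of the rewards, and let $\sigma=\max\{\sigma_a,\sigma_b\}\le1$. Write $Y_e(c)$ for the centred sum of the first $c$ rewards of service $e$. By (2) with $x=\ln(4T^2)$, the event
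$$\mathcal E:\quad|Y_e(c)|\le Q(\sigma_e\sqrt c+1)\quad\text{for all }e\in\{a,b\},\ c\le T$$
fails with probability at most $1/T$. Its failure contributes at most one to $\mathbb E[C_{ab}]$.

**Noise scales.** Let $(p_k,q_k)$ be the levels of $(a,b)$ after stage $k$, and put
$$u_k=\max\{\sigma_aR^{-p_k/2},\ \sigma_bR^{-q_k/2}\}.$$
Then $u_{k-1}/\sqrt R\le u_k\le u_{k-1}$. Call a report *wrong* if it ranks the worse of the two services above the better. Suppose that $\mathcal E$ holds and that a report is wrong at or after the end of stage $k\ge J$. Both counts are at least $L$, so $\Delta\le2Qu_k+2Q/L$. By (4),
$$\Delta\le4Qu_k.\tag{5}$$

**Records.** The *record* at a computation consists of the current reported order of the pair and the following data for each completed stage:

* its index and its rising services;
* the two rates, and the two counts at the start of its run;
* whether it contains a flip, and the value $\lambda_k$.

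By Lemma 1(c), there are $Q^{O(J^2)}$ possible records. A record determines the levels, $\kappa$, $\rho$ and the arc. It also determines which entries of the two reward sequences are drawn in each stage. A union bound over records will therefore account for all adaptivity, including that of the other agents.

Fix a record $\omega$. Let $P$ be the probability that $\mathcal E$ holds and that $\omega$ occurs at some computation, and assume that $P>0$. Name the services so that $a$ is the front service.

In stage $k_h$, the levels move from $(q'+h-1,q')$ to $(q'+h,q')$ for some $q'\ge J$. The run containing this stage does not use $b$, since otherwise $b$ would also reach level $q'+h$. Define
$$\varphi(z)=\max\{\sigma_a,\sigma_b\sqrt z\}.$$
At levels $(q'+h,q')$, the noise scale is $\varphi(R^h)R^{-(q'+h)/2}$. If $\sigma>0$, it follows that
$$\frac{u_{k_h}}{u_{k_h-1}}=\frac{\varphi(R^h)}{\sqrt R\,\varphi(R^{h-1})},$$
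which does not depend on $q'$. Multiplying over $h$, and using $\varphi(1)=\sigma$, gives the identity behind the definition of $\rho$:
$$u_\kappa\sqrt\rho=\sigma\prod_{h=1}^d\sqrt{\lambda_{k_h}}\;\frac{u_{k_h}}{u_{k_h-1}}.\tag{6}$$

The next two lemmas show that $\rho$ is unlikely to be much too large or much too small.

**Lemma 4.** $\Delta P\le Q^{O(J)}\sqrt{R/\rho}$.

*Proof.* If $\kappa=0$, then $\rho=1$ and the claim is trivial. Otherwise stage $\kappa$ contains a flip, and hence a wrong report. If $\kappa\le J$, then $\rho=R^\kappa$ and both counts at that report are at least $\rho/R$. The event $\mathcal E$ then gives $\Delta\le4Q\sqrt{R/\rho}$.

Suppose that $\kappa>J$. By (5), $\Delta\le4Qu_{\kappa-1}\le4Q\sqrt R\,u_\kappa$. In particular $\sigma>0$, and it suffices to show that $Pu_\kappa\sqrt\rho\le Q^{O(J)}$.

Let $z_h=\lambda_{k_h}R^{h-1}\in[R^{h-1},R^h]$. Since $\varphi(z)/\sqrt z$ is nonincreasing, (6) gives
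$$u_\kappa\sqrt\rho\le\sigma\Phi,\qquad\text{where}\quad\Phi=\prod_{h=1}^d\frac{\varphi(z_h)}{\varphi(R^{h-1})}.$$
Every factor is at least one. If $\Phi=1$ we are done, so assume that $\Phi>1$, which implies $\sigma_b>0$.

Call $h$ *active* if its factor exceeds one. For active $h$ we have $\lambda_{k_h}>1$ and $\varphi(z_h)=\sigma_b\sqrt{z_h}$. As $\varphi$ is nondecreasing, telescoping shows that the product of the first $h$ factors is at most $\sigma_b\sqrt{z_h}/\sigma$.

Group the active indices by the level of $b$ in stage $k_h$, and let $\mathcal H$ contain the largest index of each group. Apply the telescoping bound to each group, and separately to the whole product, where $z_h\le R^d\le L$. This gives
$$\Phi\le\prod_{h\in\mathcal H}\frac{\sigma_b\sqrt{z_h}}\sigma
\qquad\text{and}\qquad\sigma\Phi\le\sigma_b\sqrt L.\tag{7}$$

Fix $h\in\mathcal H$. Let $q'$ and $c_h$ be the level and count of $b$ during stage $k_h$. Both are fixed by $\omega$, and $R^{q'}\le c_h\le Q^2R^{q'}$. The stage has a flip at some age $t\ge z_hR^{q'}$. The empirical mean of $b$ is constant in the stage, so it lies between the empirical means of $a$ at ages $t$ and $t+1$. On $\mathcal E$, it is therefore within $Q(\sigma_a/\sqrt t+1/t)$ of $\mu_a$. Consequently $Y_b(c_h)$ lies in a fixed interval of length at most
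$$2Q^3\Big(\sigma_a\sqrt{R^{q'}/z_h}+1\Big).$$

Different members of $\mathcal H$ have different levels $q'$. Since $R\ge2Q^2$, their counts differ by a factor of at least two. Expose the rewards of $b$ in order, and apply (3) to the rewards between consecutive counts $c_h$. Using $R^{q'}\ge L$, we obtain
$$P\le\prod_{h\in\mathcal H}\min\Big\{1,\ Q^{O(1)}\Big(\frac{\sigma_a}{\sigma_b\sqrt{z_h}}+\frac1{\sigma_b\sqrt L}\Big)\Big\}.$$
If the first summand is at least the second for every $h$, the first bound in (7) gives $P\Phi\le Q^{O(J)}$. Otherwise $P\le Q^{O(1)}/(\sigma_b\sqrt L)$, and the second bound gives $P\sigma\Phi\le Q^{O(1)}$. Either conclusion suffices. ∎

**Lemma 5.** Let $\ell$ be the smaller current level. If the current report in $\omega$ is wrong, then $\Delta P\le Q^{O(J)}\sqrt\rho/R^\ell$.

*Proof.* Let $u_*$ be the noise scale after the last completed stage. By (4) and (5), every stage $k$ satisfies
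$$\frac1L<\frac\Delta{4Q}\le u_*\le u_k,\qquad\text{and also}\qquad u_*\le\sigma R^{-\ell/2}.\tag{8}$$
In particular $\sigma>0$.

**One stage.** Let $k>J$ be a stage of index $j$. Let $t\ge R^{j-1}$ be an integer such that, according to $\omega$, the stage has no flip at age $t$ or later. Put
$$\gamma=\sqrt{t/R^{j-1}}\cdot u_k/u_{k-1}.$$
We claim that $\mathcal E$ and the occurrence of $\omega$ together imply an event of probability at most $Q^{O(1)}\gamma$ that depends only on the rewards which $\omega$ places in stage $k$.

This is trivial if $\gamma\ge1/2$. Otherwise $t<R^j/4$ and $u_k<u_{k-1}$. Let $\sigma'$ be the largest standard deviation of a rising service. Then
$$u_{k-1}=\sigma'R^{-(j-1)/2},\qquad u_k\ge\sigma'R^{-j/2},\qquad\gamma=u_k\sqrt t/\sigma'.$$
Since $t\ge L$ and $\gamma<1$, (8) gives $1\le tu_k\le\sigma'\sqrt t$.

For a rising service $e$, let $x_e$ be its rate and $c_e\le Q^2R^{j-1}$ its count at the start of the run. Define
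$$V_r=\sum_{e\text{ rising}}\pm\frac{Y_e(c_e+rx_e)}{x_e},$$
with sign $+$ for $a$ and $-$ for $b$. Its increments are i.i.d., centred and bounded by two, with variance at least $\sigma'^2/H$.

Let $G_r$ be the empirical mean of $a$ minus that of $b$ at age $r\in[t,R^j]$. We compare $rG_r$ with $V_r$ on $\mathcal E$. For a rising service with current count $c=c_e+rx_e$,
$$\Big|\frac{rY_e(c)}c-\frac{Y_e(c)}{x_e}\Big|=\frac{c_e|Y_e(c)|}{x_ec}\le Q(\sigma'\sqrt{c_e}+1).$$
A service that is not rising has estimation error at most $Q(u_k+1/L)\le2Qu_k$. Moreover, $\Delta\le4Qu_k$. Hence
$$|rG_r-V_r|\le Q^{O(1)}\sigma'\sqrt t+6Qu_kr,\qquad|V_t|\le Q^{O(1)}\sigma'\sqrt t .$$

As there is no flip, either $G_r\ge0$ throughout $[t,R^j]$ or $G_r\le0$ throughout. So for one choice of sign,
$$\pm(V_r-V_t)\ge-Q^{O(1)}\sigma'\sqrt t-6Qu_k(r-t)\qquad\text{for all }r\in[t,R^j].$$
This event depends only on the rewards in the stage. By Lemma 2, its probability is at most
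$$Q^{O(1)}\sigma'\sqrt t\,\max\Big\{\frac1{\sigma'R^{j/2}},\frac{u_k}{\sigma'^2}\Big\}=Q^{O(1)}\gamma .$$
This proves the claim. The events for different stages involve disjoint, fixed parts of the reward sequences, so they are independent.

**The case $\kappa\ge J$.** Apply the claim to each stage after $\kappa$ with $t=R^{j-1}$, and to each stage $k_h$ with $t=2\lambda_{k_h}R^{j-1}$. By (6),
$$P\le Q^{O(J)}\frac{u_*}{u_\kappa}\prod_{h=1}^d\sqrt{\lambda_{k_h}}\frac{u_{k_h}}{u_{k_h-1}}=Q^{O(J)}\frac{u_*\sqrt\rho}\sigma .$$

**The case $\kappa<J$.** Now $\rho=R^\kappa\le L/2$, and the reported order is constant between ages $\rho$ and $L$ of the warm-up. There we have exactly $rG_r=V_r+r(\mu_a-\mu_b)$, where $V_r=Y_a(r)-Y_b(r)$ has increments of variance at least $\sigma^2$.

By (8), $\Delta\le4Qu_J=4Q\sigma/\sqrt L$. So $|V_\rho|+\rho\Delta\le Q^{O(1)}\sqrt\rho$ on $\mathcal E$. Lemma 2 with $\delta=\Delta$ shows that the warm-up rewards must lie in an event of probability at most
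$$Q^{O(1)}\frac{\sqrt\rho}{\sigma\sqrt L}=Q^{O(1)}\frac{u_J\sqrt\rho}{\sigma^2}.$$
By the claim, the later stages independently contribute a factor $Q^{O(J)}u_*/u_J$.

In both cases $P\le Q^{O(J)}u_*\sqrt\rho/\sigma^2$. Finally, (8) gives $\Delta u_*\le4Qu_*^2\le4Q\sigma^2/R^\ell$, and the lemma follows. ∎

*Proof of Lemma 3.* It suffices to show that the cost of each record, multiplied by its probability $P$, is at most $Q^{O(J)}L\sqrt R$. The cost is zero unless the arc points from the worse service to the better. The orientation rule then leaves three cases.

1. The arc leaves the service of smaller level because the report ranks it higher. The report is wrong, so (5) bounds the cost by $4QR^{\ell/2}\le4QL$.
2. The arc leaves that service because $R^\ell\le L\sqrt\rho$. By Lemma 4, $R^\ell\Delta P\le Q^{O(J)}L\sqrt R$.
3. The arc leaves the other service. Then the report agrees with the arc and is wrong, and $R^\ell>L\sqrt\rho$. The cost is at most $T\Delta$, and Lemma 5 gives $T\Delta P\le Q^{O(J)}T/L\le Q^{O(J)}L$.

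Summing over the $Q^{O(J^2)}$ records completes the proof. ∎

### A.4 Proof of Theorem 2

Let $C=\sum_{\{a,b\}}C_{ab}$. Consider one computation of the ordering, a service $a$ of level $j$, and a service $b$ ranked below $a$. When $a$ was chosen, it had minimum level in the source component of the remaining tournament. If $b$ was outside that component, there is an arc $a\to b$. Otherwise there is a simple path from $a$ to $b$ inside it.

In both cases some simple path leads from $a$ to $b$ through arcs whose tails have level at least $j$. Summing costs along it gives $R^j(\mu_{ib}-\mu_{ia})\le C$. Thus $\bar\mu^f_{ia}-\mu_{ia}\le C/R^j$ while this ordering is in force.

By Lemma 1(d), service $a$ contributes at most $2(K+1)HRC$ to the inversion regret before the next revision. There are $s$ services and at most $sJ+1$ computations. At most $nsHL+H$ steps lie outside the frames. Lemma 3 therefore gives
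$$\mathbb E[\mathrm{Inv}_i]\le Q^{O(J^2)}LR^{3/2}.$$
Since $R\le2T^{1/(2J)}$ and $L\le2^J\sqrt T$, this is the stated bound.

The policy $\pi$ is called once after the warm-up and at most once per revision. Each filter needs only the levels, the triggers already used, the current run, and the last flip of each pair in each completed or potential stage. This gives the running time. ∎

### A.5 Proof of Theorem 3

Each assignment is chosen before its reward is drawn, so expected rewards equal expected sums of means. The number $F$ of frames is deterministic.

**Claim (i).** Let $M$ be the best frame for $\mu$. The matrix $\bar\mu^f$ lies in $\mathcal U$, induces $\succ^f$ and dominates $\mu$. Hence
$$\mathrm{SW}(\pi(\succ^f),\bar\mu^f)\ge\alpha\,\mathrm{SW}(M,\bar\mu^f)\ge\alpha\,\mathrm{SW}(M,\mu).$$
Sum over $f$ and use $\mathrm{SW}(M,\mu)\le nH$. The welfare under $\mu$ is then at least $\alpha\frac TH\mathrm{SW}(M,\mu)-\sum_i\mathrm{Inv}_i$, which gives the first statement.

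For the second, cut an optimal sequence of length $T$ into windows of length $H$ at a uniformly random offset, padding the ends with empty matchings. Delete all assignments in the last $\tilde D-1$ steps of each window. This produces at most $T/H+2$ frames, and each assignment survives with probability $1-(\tilde D-1)/H$. So $\frac TH\mathrm{SW}(M,\mu)+2nH$ is at least this fraction of the optimal welfare.

**Claim (ii).** Compare the execution in which agent $i$ is mean-based with one in which she deviates, using the same reward sequences. Each filter sees only its own agent, and $\pi$ is serial. By induction on frames, agents $1,\dots,i-1$ have the same assignments, reports and filtered orderings in both executions.

Let $\succ^f$ be the filtered profile in the first execution, and let $\succ_i'$ be the filtered ordering of agent $i$ in frame $f$ of the second. Later agents do not affect her assignments. Her utility in that frame when she deviates is therefore $W_i(\pi(\succ_i',\succ^f_{-i}),\mu_i)$, and
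$$\alpha W_i(\pi(\succ_i',\succ_{-i}^f),\mu_i)\le\alpha W_i(\pi(\succ_i',\succ_{-i}^f),\bar\mu_i^f)\le W_i(\pi(\succ^f),\bar\mu_i^f).$$
She gains at most one in each step outside the frames. Summing over $f$ bounds her $\alpha$-IC regret by $\mathbb E[\mathrm{Inv}_i]\le B$.

**Claim (iii).** Every matching in frame $f$ is stable for $\succ^f$ among the offered services. If agent $i$ is unmatched, no offered service is unmatched or held by an agent of lower priority, so $g_{it}=0$. If she receives $a$, every such service lies below $a$ in $\succ_i^f$, so $g_{it}\le\bar\mu_{ia}^f-\mu_{ia}$. Outside the frames, $g_{it}\le1$. Hence $\sum_tg_{it}\le\mathrm{Inv}_i$. ∎
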